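# FAST-FORWARDING THROTTLING AND TÂTONNEMENT VIA AN OPTIMAL SPEED BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First-price throttling equilibria can be computed to high precision, but the adjustment process leading to them can be nonmonotone and run on exponentially separated time scales. We show that its entire trajectory is tractable. From any interior start, the state at time T can be computed to error ε in $\mathrm{poly}(N,\log T,\log(1/\varepsilon))$ time, where N is the input length. The same holds for Walrasian tâtonnement in CES economies with substitutes. The main tool is a universal bound: an n-dimensional substitutes dynamic, or a max-norm nonexpansive flow, has speed $O(nD/T)$ at time T, where D is its initial distance from equilibrium. The bound is tight and needs no potential function or elasticity assumption. It gives the optimal worst-case rate of tâtonnement under weak gross substitutes. It also gives an $O(n/k)$ residual bound for damped fixed-point iteration in these classes, where the general theory gives $O(1/\sqrt k)$.

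## 1 INTRODUCTION

A throttled advertiser adjusts her participation probability $\theta_i$ by comparing her expected payment $P_i(\theta)$ with her budget $B_i$. The multiplicative-weights form of this adjustment is

$$\dot\theta_i=\theta_i(1-\theta_i)\,(B_i-P_i(\theta)). \tag{1}$$

Its classical counterpart is Walrasian *tâtonnement*, in which prices follow excess demand:

$$\dot p_i=p_iZ_i(p). \tag{2}$$

Anonymous (2026) computes first-price throttling equilibria in time polylogarithmic in the residual accuracy by following a specially designed monotone path. This leaves two questions about the path the market actually takes. How quickly does it settle from an arbitrary start? Can its state at time T be found without simulating T units of time? We answer both. Exponentially long horizons matter here because bids and budgets encoded in binary produce exponentially different reaction times.

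**The Dynamical Obstacle.** Two effects force an ordinary solver to take short steps. The first is oscillation: nonexpansiveness does not prevent a trajectory from circling for a long time. We control it through a Legendre transform of the distance covered in a time window. The derivative of this transform can vanish at only n of a continuum of slopes, which forces the motion to slow down. The second effect is stiffness. We control it by extending the positive-tree estimates of Anonymous (2026) from stationary vectors to transient responses. Together, the two bounds permit steps whose length is an inverse-polynomial fraction of the elapsed time.

**Main Theorems.** In a *substitutes field* F, raising one coordinate weakly raises the other components of F and weakly lowers the sum of all components. A *max-norm field* has an $\ell_\infty$-nonexpansive flow. Section 2 gives the formal definitions.

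**Theorem 1.1 (Optimal Speed Bound).** *Let x(t) be a trajectory in $\mathbb R^n$ of a substitutes field, measured in $\ell_1$, or of a max-norm field, measured in $\ell_\infty$. For every $T>0$,*

$$\|\dot x(T)\|\le \frac{24n}{T}\,\operatorname{diam}x([0,T]). \tag{3}$$

*In particular, $\|\dot x(T)\|\le 48nD/T$ if an equilibrium lies within distance D of x(0). This is tight up to an absolute constant for all $n\ge3$ and $T>0$.*

**Theorem 1.2 (High-Precision Prediction).** *Let N be the encoding length of a rational market and a rational interior starting point. Given a positive integer T in binary and β in unary, a deterministic algorithm computes the state at time T to $\ell_1$ error $2^{-\beta}$ in $\mathrm{poly}(N,\log T,\beta)$ time for:*

*(a) dynamics (1) in every first-price market, and in every market satisfying the entry conditions (4) with polynomial-time payment evaluation;*

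*(b) dynamics (2) in every CES exchange economy with positive expenditure coefficients and elasticities of substitution in $[1,1+\sigma]$, with an additional polynomial dependence on σ.*

Theorem 1.2 guarantees coordinate accuracy and assumes no bound on a condition number. Taking T exponentially large recovers the main theorem of Anonymous (2026); see Section 4.4.

**Further Results.** Under weak gross substitutes, excess demand along (2) decays as $O(n/T)$ (Corollary 3.2). The same rate holds for damped iteration in discrete rounds (Theorem 5.1). Without any smoothness, round T can still be predicted in $\mathrm{poly}(n,\log T,1/\varepsilon)$ time, and polynomial dependence on $1/\varepsilon$ is then necessary (Theorem 5.2).

### 1.1 Related Work

**Market Dynamics.** Chen et al. (2021) give ascending throttling dynamics from a feasible start. Other autobidding systems can cycle and simulate circuits (Paes Leme et al., 2024). Stability of tâtonnement under gross substitutes goes back to Arrow et al. (1959). Quantitative results include a discrete variant polynomial in the inverse accuracy (Codenotti et al., 2005), rates under elasticity bounds (Cole & Fleischer, 2008), and rates in markets with a convex potential (Cheung et al., 2013). Theorem 1.1 concerns the current state of the unmodified process and uses neither elasticities nor a potential.

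**Nonexpansive Iteration.** Damped iteration has residual $O(1/\sqrt k)$ in every normed space (Baillon & Bruck, 1996; Cominetti et al., 2014), and this is sharp in infinite dimension (Bravo & Cominetti, 2018). Anchoring attains $O(1/k)$ by changing the iteration (Sabach & Shtern, 2017). For flows, $O(1/T)$ speed bounds are classical for convex gradients in Hilbert space (Brézis, 1973) and for accretive operators homogeneous of degree other than one (Bénilan & Crandall, 1981). The closest precursors of (3) are the eigenvalue restrictions for stochastic matrices (Dmitriev & Dynkin, 1946) and the finiteness of limit sets in polyhedral norms (Lemmens & Nussbaum, 2012). The former are linear, and the latter gives no rate.

**Analytic and Algorithmic Methods.** General Taylor solvers have cost polynomial in the horizon (Bournez et al., 2012). Recent algorithms find fixed points of $\ell_1$- and $\ell_\infty$-nonexpansive maps in polynomial time (OpenAI, 2026; Fan & Kim, 2026; Chen & Daskalakis, 2026). We use them only in Theorem 5.2. Section 4 draws on entrywise perturbation bounds for Markov chains (O'Cinneide, 1993), the standard complex extension of analytic semigroups (Pazy, 1983), and geometric time meshes (Schötzau & Schwab, 2000).

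## 2 PRELIMINARIES

A *field* is a locally Lipschitz map $F:X\to\mathbb R^n$ on a product of intervals such that solutions of $\dot x=F(x)$ remain in X for all positive time.

**Definition 2.1 (Substitutes and Max-Norm Fields).** A field is a *substitutes field* if $F_i$ is nondecreasing in $x_k$ for $k\ne i$, and $\sum_iF_i$ is nonincreasing in every coordinate. It is a *max-norm field* if its flow is $\ell_\infty$-nonexpansive.

For a substitutes field, $\sum_{i\in I}F_i$ is nonincreasing in each coordinate belonging to I, since it is the total minus the remaining components. This gives a standard comparison principle (cf. Crandall & Tartar, 1980).

**Lemma 2.2 (Comparison).** *If F is a substitutes field, $\dot x\le F(x)$, and $\dot y=F(y)$, then $\sum_i(x_i-y_i)_+$ is nonincreasing. Hence the flow preserves order and is $\ell_1$-nonexpansive.*

*Proof.* Put $I=\{i:x_i>y_i\}$. Almost everywhere, the derivative is at most

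$$\sum_{i\in I}(F_i(x)-F_i(y))\le\sum_{i\in I}(F_i(x\vee y)-F_i(y))\le0. \qquad\square$$

Comparing a trajectory with its time shift shows that speed is nonincreasing in both classes. The comparison is valid on any interval of existence, so on $X=\mathbb R^n$ it also rules out escape in finite time.

**Throttling Markets.** When the participating set is S, bidder i pays $\pi_i(S)\ge0$ over all auctions, and she pays zero if $i\notin S$. Participation is independent, $P_i(\theta)=\mathbb E\,\pi_i(S)$, and budgets are positive. The entry conditions of Anonymous (2026) are, for $k\notin S$,

$$\pi_i(S\cup\{k\})\le\pi_i(S)\quad(i\in S),\qquad \sum_i\pi_i(S\cup\{k\})\ge\sum_i\pi_i(S). \tag{4}$$

That paper verifies (4) and polynomial-time evaluation for single-slot, position, and laminar-matroid first-price auctions. In logits $u_i=\log(\theta_i/(1-\theta_i))$, dynamics (1) become

$$\dot u=F(u):=B-P(\theta(u)).$$

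By (4), this is a substitutes field. The number $W=1+\sum_i(B_i+\pi_i(\{i\}))$ bounds all budgets and total payments.

## 3 THE SPEED BOUND

We first define a window width that cannot increase when the window moves forward. We then show that its Legendre transform must decrease at a definite rate.

### 3.1 Window Widths

For a max-norm field, put $w(a,b)=\|x(b)-x(a)\|_\infty$. For a substitutes field, put

$$w(a,b)=\sum_i\Big(\max_{t\in[a,b]}x_i(t)-\min_{t\in[a,b]}x_i(t)\Big).$$

**Lemma 3.1 (Shrinking Windows).** *For $h\ge0$, $w(a+h,b+h)\le w(a,b)$.*

*Proof.* The max-norm case is nonexpansiveness. In the substitutes case, let $x^-$ and $x^+$ be the coordinatewise minimum and maximum of x on $[a,b]$. Flow both points for time h. By Lemma 2.2, their images enclose $x([a+h,b+h])$ and are at distance at most $\|x^+-x^-\|_1=w(a,b)$. □

### 3.2 The Legendre Transform

*Proof of (3).* It suffices to treat a time in $[0,T]$ that maximizes $t\|\dot x(t)\|$, and we may assume the maximum is positive. Rescale time and space so that this time is 1 and $\|\dot x(1)\|=1$. Maximality and monotonicity of the speed give

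$$1\le\|\dot x(t)\|\le 4/3\qquad(3/4\le t\le1). \tag{5}$$

We must show that the diameter is at least $1/(24n)$. For $a\in[3/4,1]$ and $\lambda\in[2/3,1]$, define

$$\Phi(a,\lambda)=\max_{b\in[a,1]}\{w(a,b)-\lambda(b-a)\}.$$

This function is Lipschitz, is nonincreasing in λ, and vanishes at $a=1$. It is also nonincreasing in a, because shifting a maximizing window backward cannot reduce its width.

**Only n Slopes Are Available.** We claim that for each $a\in(3/4,1)$ there is a set $V(a)$ of at most n positive numbers, independent of λ, with the following property. Whenever $\lambda<1$ and the derivative exists,

$$-\partial_a\Phi(a,\lambda)=v-\lambda\ge0\quad\text{for some }v\in V(a). \tag{6}$$

Since $\lambda<\|\dot x(a)\|$, short windows give $\Phi(a,\lambda)>0$. Fix a maximizer b, which therefore exceeds a. For $a'$ near a,

$$\Phi(a',\lambda)\ge w(a',b)-\lambda(b-a'),$$

with equality at a. Any differentiable lower bound on $w(a',b)$ that is exact at a thus determines $\partial_a\Phi$.

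In the max-norm case, use $\pm(x_i(b)-x_i(a'))$, with the coordinate and sign attaining the norm at a. This gives $-\partial_a\Phi=\pm\dot x_i(a)-\lambda$. The left side is nonnegative, so (6) holds with $V(a)$ the set of nonzero values $|\dot x_i(a)|$.

In the substitutes case, choose for each coordinate the latest times in $[a,b]$ at which its maximum and minimum are attained. Keep these times fixed, except that a time equal to a is replaced by $a'$. The resulting sum of differences is a differentiable lower bound on $w(a',b)$, exact at a.

One of the two times for coordinate i equals a exactly when i belongs to

$$E(a,b)=\{i:x_i(t)\ne x_i(a)\text{ for all }t\in(a,b]\}.$$

Such a coordinate contributes derivative $-|\dot x_i(a)|$, and the others contribute zero. Hence

$$-\partial_a\Phi=\sum_{i\in E(a,b)}|\dot x_i(a)|-\lambda.$$

The sets $E(a,b)$ shrink as b grows, so the sum takes at most n positive values. This proves (6).

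**Averaging over Slopes.** By (6), the inequality $-\partial_a\Phi\le r$ requires $\lambda\in[v-r,v]$ for some $v\in V(a)$. These slopes have total measure at most $nr$. For almost every a, it follows that

$$\int_{2/3}^1-\partial_a\Phi\,\mathrm d\lambda\ge\int_0^{1/(3n)}\Big(\frac13-nr\Big)\mathrm dr=\frac1{18n}.$$

Integrating over a gives $\int_{2/3}^1\Phi(3/4,\lambda)\,\mathrm d\lambda\ge1/(72n)$. Monotonicity in λ then gives $\Phi(3/4,2/3)\ge1/(24n)$. Thus some window $[a,b]\subseteq[3/4,1]$ satisfies

$$w(a,b)-\tfrac23(b-a)\ge\frac1{24n}.$$

This finishes the max-norm case. For a real-valued path, length plus absolute displacement is at least twice the range. Summing over coordinates and using (5) gives, in the substitutes case,

$$\|x(b)-x(a)\|_1\ge2w(a,b)-\tfrac43(b-a)\ge\frac1{12n}.$$

Finally, a trajectory starting within D of an equilibrium stays within D of it and has diameter at most 2D. □

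### 3.3 The Optimal Rate of Tâtonnement

**Corollary 3.2 (Weak Gross Substitutes).** *Let Z be locally Lipschitz on positive prices and homogeneous of degree zero. Suppose $p\cdot Z(p)=0$ and $Z_i$ is nondecreasing in $p_k$ for $k\ne i$. If $\sum_ip_i(0)=1$, then (2) satisfies*

$$\sum_ip_i(T)\,|Z_i(p(T))|\le\frac{48n}T.$$

*If $p^\star>0$ is an equilibrium, then also*

$$\|Z(p(T))\|_\infty\le\frac{48n}T\,\|\log p(0)-\log p^\star\|_\infty.$$

*Proof.* The field $p_iZ_i(p)$ has the monotonicity of Definition 2.1, so its flow preserves order. In log prices, the flow also commutes with adding multiples of $\mathbf 1$. It is therefore $\ell_\infty$-nonexpansive in those coordinates and exists for all time. Prices remain in the simplex, whose $\ell_1$ diameter is at most two. Apply (3) in both coordinate systems. □

*Proof of tightness in Theorem 1.1.* With indices modulo n, take

$$\dot x_j=\mu(x_{j+1}-x_j),\qquad x_j(0)=\cos\frac{2\pi j}n,\qquad \mu=\frac1{2T\sin^2(\pi/n)}. \tag{7}$$

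This field belongs to both classes and has equilibrium zero. With $\omega=e^{2\pi\mathrm i/n}$, its solution is $x_j(t)=\operatorname{Re}(\omega^je^{\mu(\omega-1)t})$. Hence $\dot x(T)$ is a sampled cosine of amplitude

$$\mu|\omega-1|/e\ge n/(e\pi T).$$

For $n\ge3$, the squared entries of a unit sampled cosine sum to $n/2$, whatever its phase. Its $\ell_1$ norm therefore lies in $[n/2,n]$, and its $\ell_\infty$ norm lies in $[1/2,1]$. In either norm, $\|\dot x(T)\|\ge n\|x(0)\|/(18T)$. □

For $T\ge n^2$ we have $\mu\le1$, and $p=(2\cdot\mathbf 1+x)/(2n)$ follows (2) in a Cobb–Douglas economy. Trader j owns good j, spends a fraction μ of her income on good $j-1$, and spends the rest on her own good. Thus Corollary 3.2 is also tight. The choice of norm is essential, since a rotation of the Euclidean plane never slows down.

## 4 HIGH-PRECISION PREDICTION

The speed bound shows that a bounded trajectory moves little over a small fraction of the elapsed time. We show how to cross such an interval in polynomial time, however stiff the field is.

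### 4.1 Transient Bounds from Positive Trees

For a differentiable substitutes field, define the nonnegative *rates*

$$r_{ki}=\partial_kF_i\quad(i\ne k),\qquad r_{k0}=-\sum_i\partial_kF_i.$$

There are $n^2$ rates. With $e_0=0$,

$$A:=-DF=\sum_{k,i}r_{ki}(e_k-e_i)e_k^\top. \tag{8}$$

For $y>0$, write $\|z\|_y=\max_k|z_k|/y_k$. Given an integer $\ell\ge n$ and $0<h\le2^\ell$, put

$$G=I/h+A,\qquad K=1100n\ell,\qquad \Omega=\Big\{s\in\mathbb C:|s|<h,\ |\operatorname{Im}s|<\frac{\operatorname{Re}s}{528n}\Big\}.$$

The matrix G has nonpositive off-diagonal entries and positive column sums, so $G^{-1}\ge0$.

**Lemma 4.1 (Transient Response).** *Suppose $A_{kk}\le2^\ell$ for all k, $y>0$, and $Gy\ge0$.*

*(i) Each vector $c_{ki}=r_{ki}y_k(e_k-e_i)$ satisfies $\|G^{-1}c_{ki}\|_y\le1$.*

*(ii) If $\|G^{-1}c\|_y\le1$, then $\int_{[0,s]}\|e^{-\zeta A}c\|_y\,|\mathrm d\zeta|\le K$ for every $s\in\Omega$.*

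*Proof.* For (i), hold $b=Gy\ge0$ fixed and vary the single rate $r=r_{ki}$. By the all-minors matrix-tree theorem (Chaiken, 1982), $\det G$ and the entries of its adjugate are sums of forest weights. Each forest uses this arc at most once. Thus each coordinate of $y=G^{-1}b$ is a ratio of two affine functions of r with nonnegative coefficients, which gives $|r\,\partial_ry_j|\le y_j$. Differentiating $Gy=b$ gives $r\,\partial_ry=-G^{-1}c_{ki}$.

For (ii), the condition $Gy\ge0$ makes G row diagonally dominant in the coordinates $z_k/y_k$. Hence $-G$ is a max-norm field in these coordinates, and $\|G\|_y\le2(1/h+2^\ell)$. With $\kappa=48n$, Theorem 1.1 gives

$$\|e^{-tG}\|_y\le1,\qquad\|Ge^{-tG}\|_y\le\kappa/t\qquad(t>0).$$

These operator norms are weighted row sums, so they also apply to complex vectors. Since $G^me^{-tG}=(Ge^{-tG/m})^m$ and $m^m\le e^mm!$, Taylor expansion yields

$$\|e^{-(t+\mathrm i\tau)G}\|_y\le\sum_{m\ge0}(e\kappa|\tau|/t)^m\le2\qquad\text{for }|\tau|\le t/(2e\kappa).$$

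For $\zeta=t+\mathrm i\tau\in\Omega$, this applies both to ζ and to $t/2+\mathrm i\tau$. Factoring out either G or $Ge^{-tG/2}$ gives

$$\|Ge^{-\zeta G}\|_y\le\min\{4(1/h+2^\ell),\ 5\kappa/|\zeta|\}.$$

Now $e^{-\zeta A}c=e^{\zeta/h}\,Ge^{-\zeta G}\,G^{-1}c$. Splitting the integral at $|\zeta|=h/(1+h2^\ell)$ bounds it by $e\,[4+5\kappa\ln(1+4^\ell)]\le K$. □

### 4.2 A Long Step

**Lemma 4.2 (Long Step).** *Let F be a substitutes field, let a and $h\in(0,2^\ell]$ be rational, and put $A=-DF(a)$. Suppose some $y\in[2^{-\ell},1]^n$ satisfies*

$$Gy\ge|F(a)|\quad\text{coordinatewise}. \tag{9}$$

*Suppose also that F is holomorphic on $\{a+z:\|z\|_y\le3K\}$, whose real points lie in X. On this polydisc, assume $\|F\|_1,\|DF\|_1\le2^\ell$ and*

$$|r_{ki}(a+z)-r_{ki}(a)|\le\frac{r_{ki}(a)}{2n^2K}. \tag{10}$$

*If F can be approximated in polynomial time, then the state reached from a at time $h/2$ can be computed to error $2^{-\beta}$ in time polynomial in ℓ, β, and the input length.*

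*Proof.* Put $g(z)=F(a+z)+Az$. The displacement from a is a fixed point of

$$(\mathcal Pz)(s)=\int_{[0,s]}e^{-(s-\zeta)A}g(z(\zeta))\,\mathrm d\zeta. \tag{11}$$

Consider holomorphic functions on Ω with $\sup\|z\|_y\le2K$. By (9), $\|G^{-1}g(0)\|_y\le1$, so Lemma 4.1 gives $\sup\|\mathcal P0\|_y\le K$.

Integrating (8) along a segment and using (10) gives

$$g(z)-g(z')=\sum_{k,i}\epsilon_{ki}\,\frac{z_k-z'_k}{y_k}\,c_{ki},\qquad|\epsilon_{ki}|\le\frac1{2n^2K}.$$

Apply Lemma 4.1 to each of the $n^2$ terms. It follows that $\mathcal P$ is a contraction with factor $1/2$ and preserves this ball of functions. Its iterates from zero are therefore holomorphic on Ω and converge geometrically to the solution.

On a geometric time mesh, these iterates have exponentially accurate polynomial approximations. Appendix A gives the implementation and its error analysis. The vector y is used only in the proof. □

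### 4.3 Bounding the Logits

A bidder who never exhausts her budget can have an unbounded logit. To bound the diameter in (3), we use the substitutes field

$$\widetilde F_i(u)=F_i(u)-2^{-3Q}e^{u_i}.$$

Choose an integer $R_0=\mathrm{poly}(N)$ such that $R_0\ge\|u(0)\|_\infty$ and $(W+1)e^{-R_0}\le\min_iB_i$. Set

$$R=2nR_0,\qquad Q=R+\beta+\lceil\log_2(6nWT)\rceil.$$

Let $\widetilde u$ follow $\widetilde F$ from u(0), and let $\widetilde\theta$ be the corresponding probabilities.

**Lemma 4.3 (Logit Truncation).** *The trajectory $\widetilde u$ has $\ell_1$ diameter at most $D=n(2R_0+3Q+\lceil\ln W\rceil)$, and $\|\theta(T)-\widetilde\theta(T)\|_1\le2^{-\beta-1}$.*

*Proof.* Since $P_i\le W\theta_i$, we have $\widetilde F(-R_0\mathbf 1)\ge0$. The trajectory $u^-$ from this point is nondecreasing, because its velocity solves a linear system with nonnegative off-diagonal entries. Lemma 2.2 gives $u^-\le\widetilde u\le u^-+R\mathbf 1$. Consequently,

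$$\widetilde u_i(t')\ge\widetilde u_i(t)-R\qquad(t'\ge t). \tag{12}$$

Also $\widetilde u_i\ge-R_0$, and $\widetilde u_i$ decreases whenever it exceeds $3Q+\ln W$. This proves the diameter bound.

Since $\widetilde F\le F$, comparison gives $\widetilde u\le u$. Let $I(t)$ contain the bidders whose coordinate $\widetilde u_i$ has not yet reached Q. By (12), every other bidder has $0\le\theta_i-\widetilde\theta_i\le e^{R-Q}$.

Put $\Delta=\sum_{i\in I}(u_i-\widetilde u_i)$. The group payment $\sum_{i\in I}P_i$ is nondecreasing in the probabilities of its members and W-Lipschitz in each other probability. While I is constant, therefore,

$$\dot\Delta\le nWe^{R-Q}+n2^{-3Q}e^Q\le2nWe^{R-Q}.$$

Removing a bidder from I cannot increase Δ. The logistic map is 1-Lipschitz, so the final probability error is at most $(2nWT+n)e^{R-Q}\le2^{-\beta-1}$. □

### 4.4 Global Error and Running Time

*Proof of Theorem 1.2(a).* We first verify the hypotheses of Lemma 4.2 for $\widetilde F$.

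**Stability of the Rates.** By (4), each rate of F is $\theta_k(1-\theta_k)$ times the expectation of a nonnegative function of the other participants. It is thus a nonnegative combination of products containing at most two factors from each pair $\theta_j,1-\theta_j$. This is the positivity observed by Anonymous (2026).

For $|\operatorname{Im}u_j|\le\pi/2$, both $\log\theta_j$ and $\log(1-\theta_j)$ have derivative of modulus at most one. A complex displacement z with $\|z\|_1\le1/4$ therefore changes each product by a relative amount at most $4\|z\|_1$. The additional rate term $2^{-3Q}e^{u_k}$ obeys the same bound, and hence so does every rate of $\widetilde F$.

Set $\eta=1/(48n^2K^2)$, and suppose $h\|\widetilde F(a)\|_1\le\eta$. Then

$$y=G^{-1}\Big(|\widetilde F(a)|+\frac\eta{nh}\mathbf 1\Big)$$

satisfies (9). The column sums of G are at least $1/h$, so $\|y\|_1\le2\eta$. On the polydisc, $\|z\|_1\le6K\eta$, and the relative change in each rate is at most $24K\eta=1/(2n^2K)$. This is (10).

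We also have $y_k\ge\eta/[n(1+hA_{kk})]$. For $h\le2T$ and a within distance one of the trajectory, all magnitudes in Lemma 4.2 are at most $2^{\mathrm{poly}(N,\log T,\beta)}$. Since $1/\eta$ is polynomial in ℓ, one polynomially large ℓ meets every size requirement.

**The Schedule.** Let $V\ge1$ be a rational upper bound, of polynomial encoding length, on the initial speed.

> **Algorithm 1** Fast-forwarding
>
> 1. Set $t=0$, and let a approximate u(0).
> 2. While $t<T$, put $h=\min\big\{2(T-t),\ \tfrac\eta2\max\{1/V,\ t/(24nD)\}\big\}$. Advance a for time $h/2$ by Lemma 4.2, round to the working precision, and increase t by $h/2$.
> 3. Return a rational approximation of θ(a).

Theorem 1.1 bounds the true speed by $\min\{V,24nD/t\}$. Hence $h\|\widetilde F(\widetilde u(t))\|_1\le\eta/2$. The required condition $h\|\widetilde F(a)\|_1\le\eta$ follows as long as $\|a-\widetilde u(t)\|_1\le\eta2^{-2\ell-1}$.

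Every step but the last increases t by at least $\max\{\eta/(4V),\eta t/(96nD)\}$. The number of steps is therefore

$$O\big((nD/\eta)\log(TV/\eta)\big)=\mathrm{poly}(N,\log T,\beta).$$

The exact flow is $\ell_1$-nonexpansive, so local errors only add. Polynomial working precision keeps their sum below both $\eta2^{-2\ell-1}$ and $2^{-\beta-2}$. Lemma 4.3 completes the proof. □

Appendix B proves part (b) with the same step and the max-norm speed bound.

**Recovering an Equilibrium.** At $\widetilde\theta(T)$, every bidder overspends by at most $24nD/T$. Each either has participation at least $1-e^{-Q}$ or underspends by at most $24nD/T+e^{-Q}$. Since D grows only logarithmically with T, we may use budgets $(1-\delta/2)B$ and take β and $\log T$ polynomial in $N+\log(1/\delta)$. The output is then a budget-feasible δ-approximate equilibrium.

## 5 DISCRETE ROUNDS AND THE PRECISION BOUNDARY

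Call a self-map Ψ of a closed box *admissible* if it is order-preserving and $\ell_1$-nonexpansive, or if it is $\ell_\infty$-nonexpansive. Distances use the corresponding norm. Its damped iteration is

$$x_{k+1}=Sx_k,\qquad S=(I+\Psi)/2. \tag{13}$$

The first class contains the decentralized update $\Psi(\theta)=\min\{\mathbf 1,\theta+(B-P(\theta))/W\}$ under (4). The second contains Bellman and Shapley operators.

**Theorem 5.1 (Optimal Rate of Damped Iteration).** *If an admissible map has a fixed point within distance D of $x_0$, then $\|\Psi x_k-x_k\|=O(nD/k)$, with an absolute constant. This is tight for $n\ge3$ and $k\ge n^2$.*

*Proof idea.* Suppose the current residual is ρ. The associated flow reaches a point of much smaller residual in time $m=O(nD/\rho)$, and the iteration stays within $O(\rho\sqrt m)$ of it. A random-walk estimate then halves the discrete residual in $O(m)$ further rounds. Appendix C.1 gives the full proof.

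**Theorem 5.2 (Prediction without Smoothness).** *Given evaluation access to an admissible self-map of $[0,1]^n$, the iterate $x_T$ can be computed to error ε in time polynomial in n, $\log T$, $1/\varepsilon$, and the encoding length of $x_0$. Every deterministic algorithm needs $\Omega(\varepsilon^{-1/2})$ evaluations, even when $n=1$ and $T=O(\varepsilon^{-1/2})$.*

Appendix C.2 proves both statements. The algorithm covers, for example, zero-sum stochastic games with terminal payoffs in $[0,1]$ and a binary horizon, when each round leaves the state unchanged with probability one half. The lower bound shows that high precision needs structure beyond nonexpansiveness. In Section 4, positivity supplies that structure.

## 6 CONCLUSION

Substitutes dynamics slow down at the optimal rate $n/T$, regardless of conditioning. Combined with positive-tree estimates, this makes whole trajectories of throttling and CES tâtonnement computable in time polylogarithmic in the horizon and the accuracy. The high-precision theorem concerns continuous time, expected payments, and a common adjustment gain. We do not establish it for discrete rounds or exponentially different gains. We also leave open whether a $\mathrm{poly}(n)/T$ speed bound holds for $\ell_1$-nonexpansive flows that do not preserve order.

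## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A completes the numerical step, Appendix B treats CES economies, and Appendix C proves the discrete-time results.

## AI USE STATEMENT

The results and text were produced by an AI system and have not been independently refereed.

## A RATIONAL IMPLEMENTATION OF THE LONG STEP

We complete the proof of Lemma 4.2. Let $z^{(j)}=\mathcal P^j0$. Its $\ell_1$ distance from the solution is at most $2nK2^{-j}$, so $m=\beta+O(\log(nK))$ iterations suffice. Each function $g(z^{(j)}(s))$ is holomorphic on Ω and bounded by $2^{O(\ell)}$.

**Representation.** For an integer $q\ge2$, partition $[2^{-q}h,h/2]$ into $O(nq)$ intervals $[s,s']$ with $s'\le(1+1/(5000n))s$. The disc of radius $4(s'-s)$ about each midpoint lies in Ω. By Cauchy's estimate, a polynomial of degree q approximates $g\circ z^{(j)}$ on the interval to error $2^{O(\ell)}8^{-q}$.

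Interpolation at $q+1$ Chebyshev nodes has Lebesgue constant at most $q+1$. Its error is therefore at most $2^{O(\ell)-q}$.

**Iteration.** Store approximate values of $z^{(j)}$ at all nodes and at $h/2$. Evaluate g at the node values and interpolate on each interval, using zero on $[0,2^{-q}h]$. Substitute this piecewise polynomial into (11) to obtain the next values, computed to accuracy $2^{-q}$.

For real $s\ge0$, we have $\|e^{-sA}\|_1\le1$. The map g is $2^{\ell+1}$-Lipschitz on the polydisc, and $h\le2^\ell$. The maximum stored error $E_j$ therefore satisfies

$$E_0=0,\qquad E_{j+1}\le2^{O(\ell)}(qE_j+2^{-q}).$$

Thus $E_j\le(q2^{O(\ell)})^m2^{-q}$ for $j\le m$. A value $q=\mathrm{poly}(m,\ell)$ makes this smaller than $2^{-\beta-\ell-1}$. In particular, all evaluation points remain inside the polydisc, as the recurrence requires.

**Bit Complexity.** Cauchy's estimate bounds the second derivatives of F near a by $2^{O(\ell)}$. Finite differences thus give A to any polynomial number of bits.

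On each interval, rescaled to unit length, append the derivatives of the forcing polynomial as additional state variables. The integral (11) then comes from a constant-coefficient linear system of polynomial dimension. Its diagonal blocks are a nonnegative multiple of $-A$ and a nilpotent matrix, so its exponential has norm $2^{\mathrm{poly}}$ throughout the interval.

Compute that exponential by Taylor expansion at an exponentially small time, followed by polynomially many squarings. Each squaring amplifies error by at most $2^{\mathrm{poly}}$. Polynomial working precision therefore suffices for these operations, for the nodes, and for interpolation. □

## B PREDICTION IN CES EXCHANGE ECONOMIES

We prove Theorem 1.2(b). Trader j owns $\omega_{jk}\ge0$ units of good k, and every good has unit supply. Given coefficients $c_{ji}>0$ and exponents $\sigma_j\in[0,\sigma]$, her income and expenditure shares are

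$$m_j=\sum_k\omega_{jk}p_k,\qquad\phi_{ji}=\frac{c_{ji}p_i^{-\sigma_j}}{\sum_kc_{jk}p_k^{-\sigma_j}}.$$

The field in (2) is $F_i=\sum_jm_j\phi_{ji}-p_i$. Its rates are

$$r_{k0}=0,\qquad r_{ki}=\sum_j\Big(\omega_{jk}\phi_{ji}+\frac{\sigma_jm_j\phi_{ji}\phi_{jk}}{p_k}\Big)\ge0.$$

Thus the assumptions of Corollary 3.2 hold. By homogeneity, normalize $\sum_ip_i=1$.

**Bounded Log Prices.** Put $c_*=\min_{j,i}(c_{ji}/\sum_kc_{jk})$. A cheapest good i receives at least a $c_*$ share of every income, so $\dot p_i\ge c_*-p_i$. All prices therefore remain at least $\min\{c_*,\min_ip_i(0)\}$. Log prices have $\ell_\infty$ diameter at most some computable $D=\mathrm{poly}(N)$. By (3),

$$\max_i|F_i(p(t))|/p_i(t)\le\min\{V,\ 24nD/t\}, \tag{14}$$

where $V\ge1$ bounds the initial value of the left side.

**The Step Conditions.** At a price vector a near the trajectory, suppose $h|F(a)|\le\eta a$ with $\eta\le1/4$. Take $y=2\eta a$. Since F is homogeneous of degree one, $Aa=-F(a)$. Hence

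$$Gy=2\eta(a/h-F(a))\ge\eta a/h\ge|F(a)|,$$

which is (9).

On the polydisc, each $p_k$ and $p_k^{-\sigma_j}$ changes by a relative amount $O((1+\sigma)K\eta)$, provided this quantity is small. Such bounds are preserved by nonnegative sums and, up to constants, by a bounded number of products and quotients. Thus F is holomorphic there and (10) holds when $\eta=c/((1+\sigma)n^2K^2)$, for a small absolute constant c. The lower bound on prices allows a polynomial choice of ℓ.

Run Algorithm 1 in price coordinates. Inequality (14) gives $h|F(p(t))|\le\eta p(t)/2$, which leaves room for exponentially small errors in a. The step count is as in Section 4.4, and errors again add in $\ell_1$. □

## C PROOFS FOR DISCRETE ROUNDS

Let $F=S-I$. Its flow preserves the box and is nonexpansive, and F is a substitutes field or a max-norm field. Let $y(t)$ be its trajectory from a point x. Let $J_h(a)$ be the unique solution of $v=a+hF(v)$; the map $J_h$ is nonexpansive.

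We use two classical estimates, valid in every Banach space for positive integers m:

$$\|y(m)-S^mx\|\le\sqrt m\,\|F(x)\|,\qquad\|y(t)-J_{t/m}^mx\|\le\frac{2t}{\sqrt m}\|F(x)\|. \tag{15}$$

The first is the nonlinear Chernoff estimate (Brézis, 1973, Chapter I). The second is due to Crandall & Liggett (1971).

### C.1 The Rate of Damped Iteration

The next lemma adapts the random-walk method of Baillon & Bruck (1996) and Cominetti et al. (2014) to a nearly stationary comparison point.

**Lemma C.1.** *There is an absolute constant $c_0$ such that, for all x and v in the box and all integers $M\ge1$,*

$$\|S^{M+1}x-S^Mx\|\le\frac{c_0}{\sqrt M}\|x-v\|+\|F(v)\|.$$

*Proof.* Write $x_j=S^jx$ and $d(j,l)=\|x_j-x_l\|$. The identity

$$3(x_{j+1}-x_{l+1})=(\Psi x_j-\Psi x_l)+(x_{j+1}-x_l)+(x_j-x_{l+1})$$

gives

$$3d(j+1,l+1)\le d(j,l)+d(j+1,l)+d(j,l+1).$$

Start a walk at $(M+1,M)$. At each step, subtract $(1,1)$, $(0,1)$, or $(1,0)$ with equal probability. Stop when the indices agree or the second reaches zero. Then $d(M+1,M)$ is at most the expected final value of d.

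The gap between the indices is a lazy symmetric walk started at one. The stopping time is bounded, so the final gap γ has mean one. The event $\gamma>0$ requires the gap to avoid zero for at least M steps, which has probability $O(M^{-1/2})$ by reflection. On this event, nonexpansiveness gives

$$d(\gamma,0)\le2\|x-v\|+\gamma\|F(v)\|.$$

Taking expectations proves the lemma. □

*Proof of Theorem 5.1.* The residual $\rho_k=\|\Psi x_k-x_k\|=2\|F(x_k)\|$ is nonincreasing and at most 2D. Fix k with $\rho=\rho_k>0$, and put $m=\lceil384nD/\rho\rceil$.

Let v be the point reached by the flow from $x_k$ at time m. Theorem 1.1 and (15) give

$$\|F(v)\|\le\rho/8,\qquad\|x_{k+m}-v\|\le\sqrt m\,\rho/2.$$

Apply Lemma C.1 at $x_{k+m}$ with $M=\lceil16c_0^2m\rceil$. It gives $\rho_{k+m+M}/2\le\rho/8+\rho/8$. Thus the residual halves within $O(nD/\rho)$ rounds. Summing a geometric series shows that residual ε is reached in $O(nD/\varepsilon)$ rounds.

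For tightness, let $(\Psi x)_j=(1-\mu)x_j+\mu x_{j+1}$, with the data of (7) and $T=k\ge n^2$. The relevant eigenvalue of S has squared modulus at least $1-2\mu\sin^2(\pi/n)=1-1/k$. The cosine therefore retains at least half its amplitude for k rounds. The calculation after (7) gives residual $\Omega(nD/k)$. □

### C.2 Prediction and Its Precision Limit

*Proof of Theorem 5.2.* Brouwer's theorem supplies a fixed point within distance n. Theorem 5.1 gives $\|F(x_k)\|=O(n^2/k)$. For an integer $1\le t\le k$, the estimates (15) imply

$$\|x_{k+t}-J_{t/m}^mx_k\|=O(n^2)\,(k^{-1/2}+m^{-1/2}). \tag{16}$$

Compute the first $k_0=\Theta(n^4/\varepsilon^2)$ rounds directly, stopping earlier if T is reached. Cover the remaining rounds by blocks that double the elapsed time, shortening the last block as needed. Replace each block by $m=\Theta(n^4\log^2T/\varepsilon^2)$ applications of the appropriate map $J_h$.

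These maps are nonexpansive, so the errors (16) add. Their sum is $O(n^2)(k_0^{-1/2}+m^{-1/2}\log T)$, which is at most $\varepsilon/2$ for suitable constants.

It remains to evaluate $J_h(a)$, the fixed point of $v\mapsto(a+hSv)/(1+h)$. Theorem 1 of Fan & Kim (2026) finds a point of residual at most ξ for any $\ell_1$- or $\ell_\infty$-nonexpansive self-map of the cube, using $\mathrm{poly}(n,\log(1/\xi))$ approximate evaluations and bit operations. Its max-norm case is due to OpenAI (2026). Here the contraction factor is $h/(1+h)$, so residual ξ gives distance at most $(1+h)\xi$. Since $h\le T$, polynomial precision makes the total numerical error at most $\varepsilon/2$.

For the lower bound, take $x_0=0$ and $S(x)=x+(1-x)/T$. Split $[0,1/2]$ into m intervals of length $\Delta=1/(2m)$, and set $T=16m$. For any one interval I, form $\widetilde S$ by adding the bump $\operatorname{dist}(x,\mathbb R\setminus I)/T$. The corresponding maps $2S(x)-x$ and $2\widetilde S(x)-x$ are nondecreasing, 1-Lipschitz self-maps of $[0,1]$.

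The perturbed iterates increase by at most $2/T$ per round and pass $1/2$ by round T. At least $\Delta T/8$ of them therefore lie in the middle half of I, where the bump is at least $\Delta/(4T)$. Each such contribution to $\widetilde x_T-x_T$ is multiplied by a factor of at least $(1-1/T)^T\ge1/4$. Hence

$$\widetilde x_T-x_T\ge\Delta^2/128.$$

An algorithm making fewer than m queries on the unperturbed map misses the interior of some interval. It cannot distinguish the two maps, so it has error at least $\Delta^2/256$ on one of them. Taking $m=\Theta(\varepsilon^{-1/2})$ proves the claim. □
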